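\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\d{{\rm d}}
\def\E{{\rm E}}
\def\midd{\,|\,}
\def\hop{\smallskip\noindent}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\ul{\underline}
\def\ol{\overline}

\begin{document}

\title{A Universally Consistent Prior for Multivariate Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For one censored lifetime the Dirichlet process gives a consistent posterior. For two it need not, and we show that a proposed Beta process estimator and a standard P\'olya tree also fail. We construct a single prior, free of the sample size and of the censoring scheme, whose posterior from the full likelihood is consistent at every distribution, in any dimension. Under independent right censoring the convergence is uniform over all lifetime and censoring distributions. The same prior works for interval censoring, dependent censoring at random and non-monotone missing data, provided that the atoms of the censoring times stay in a fixed countable set. Without this proviso no prior works for all such schemes.
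\end{abstract}

\maketitle

\section{Introduction}

\noindent
Lifetimes often come in groups: the two eyes of a patient, the members of a family, the components of a machine. Their joint distribution need not have a density. A common shock puts mass on the diagonal, scheduled events create ties, and one coordinate may be discrete while another is continuous. One would like a prior that can be used without knowing which of these features are present.

With complete data, tail-free priors are consistent at every distribution (Freedman, 1963; Fabius, 1964). With one right censored lifetime, consistency holds for the Dirichlet process (Ghosh and Ramamoorthi, 1995) and for the Beta processes of Hjort (1990); see Kim and Lee (2001).

Two lifetimes are much harder. The estimator of Dabrowska (1988) is consistent but has negative masses (Pruitt, 1991). Nonparametric maximum likelihood is inconsistent. Van der Laan (1996) repairs it by pooling observations in strips, and Ertefaie, Li and van der Laan (2026) by estimating conditional hazards separately, both under regularity conditions. On the Bayesian side, Pruitt (1988) found that the Dirichlet process is inconsistent. Ghosh, Hjort, Messan and Ramamoorthi (2006) simplified his example and proposed a bivariate Beta process, updated with only part of the likelihood, which they expected to be consistent.

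If the truth has a density in the Kullback--Leibler support of the prior, the theory of Schwartz (1965) applies. For the related problem of non-monotone data missing at random, Ch\'erief-Abdellatif and N\"af (2026) obtain posterior contraction rates, and Zou, Hu, Kremling and N\"af (2026) treat maximum likelihood. These results too are for densities. They leave open the question raised by Pruitt's example: is there any prior for which Bayes' theorem, applied to censored bivariate data, is consistent at every distribution?

We show that there is. The prior is a random histogram on a random finite grid. For $d$ lifetimes with survival function $\bar F_0$, censored by an independent vector with survival function $\bar G$, the posterior concentrates on
\[\sup_t\bar G(t)\,|\bar F(t)-\bar F_0(t)|\le c\,n^{-1/(4d+4)}\log n,\]
where $c$ depends only on $d$. Nothing is assumed about $F_0$ or $G$. This rate is slower than the root-$n$ rate of Dabrowska's estimator, and we do not claim that it is sharp. The same posterior is consistent under a wide class of schemes that coarsen at random, and it also recovers conditional distributions, such as that of a survivor's lifetime given the exact time of the partner's death. For such schemes we know of no earlier estimator, Bayesian or not, that has been proved consistent at every distribution.

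Several of our tools are borrowed. Histogram priors with a random number of cells were studied in binary regression by Diaconis and Freedman (1993) and Coram and Lalley (2006). We control data-dependent partitions as Lugosi and Nobel (1996) do, and we bound likelihood ratios by mixing, as in van de Geer (1993). The new step replaces the Kullback--Leibler condition, which is unavailable here. We compare each posterior draw with a copy of $F_0$ built on that draw's own grid, so that all fine structure cancels from the likelihood ratio.

Section 2 shows that two natural candidates fail. Section 3 describes the censoring schemes, and Section 4 the prior and its posterior. The consistency theorems are stated and proved in Section 5. Section 6 gives an example which defeats every prior once our condition on the scheme is removed. A measure-theoretic lemma is left to the appendix.

\section{Two examples of inconsistency}

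\noindent
Ghosh et al.\ (2006) describe a distribution through $T^*=T_1\wedge T_2$ and the conditional law of the remaining lifetime given $T^*$. Conditional laws at different values of $T^*$ receive independent Beta process priors. Let $T_1$ be uniform on $(0,1)$, let $T_2$ be independent of $T_1$ with law $H$ on $(2,4)$, and let the censoring times $C_1=C_2$ equal 2 or 5 with probability $1/2$ each. Then $T^*=T_1$ is always observed and its $n$ values are distinct.

Their noninformative estimator gives weight $1/n$ to each of these values, and estimates the conditional law there from one observation. An uncensored observation yields a point mass at $T_2$. A censored one yields a law that does not involve $H$, whichever convention is used beyond the censoring time. The estimate of $P\{T_2>3\}$ is therefore $\frac12H(3,4)+o(1)$ plus a term whose distribution does not depend on $H$. It is consistent for at most one value of $H(3,4)$.

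One might instead try a tail-free prior that lives on densities. Take the P\'olya tree on the unit square in which each dyadic square of level $m-1$ divides its mass among its quarters in Dirichlet$(m^2,m^2,m^2,m^2)$ proportions $(\theta_1,\ldots,\theta_4)$. Let $T_1$ be a non-dyadic constant, let $T_2$ be uniform, and let $T_2$ be missing with probability $1/2$. With nothing missing, the posterior would be weakly consistent.

The marginal density $f_n$ of $n$ distinct complete points is a product with one factor for each square. A square of level $m-1$ holding $r$ points, $r_e$ of them in quarter $e$, contributes $\E\prod_e(4\theta_e)^{r_e}$, and
\[e^{-r/m^2}\le\E\prod_e(4\theta_e)^{r_e}
\le\prod_{i=0}^{r-1}\frac{4m^2+4i}{4m^2+i}
\le\exp\{r\min(\log4,r/m^2)\}.\]
The first inequality is Jensen's, since $\E\log(4\theta_e)\ge-1/m^2$. The second is an equality when all $r$ points share a quarter. The posterior density of the $k$ missing values is proportional to $f_n$, and almost surely $k\ge n/3$ for large $n$.

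Some square of level $m_1=\lceil\log_2(n+1)\rceil$ on the line carrying the data holds no complete observation. Place all $k$ missing points in one of its subsquares of level $m_2=\lfloor\sqrt n/20\rfloor$ on that line. At each level $m_1<m\le m_2$ they contribute at least $3^{k-8m^2}\ge2.5^k$. The other factors have product at least $e^{-2n}$. So the integral of $f_n$ over the missing values is at least
\[e^{-2n}\,2.5^{k(m_2-m_1)}\,2^{-km_2}\ge\exp(an^{3/2})\]
for large $n$, with an absolute constant $a>0$. On the other hand, if no square of a fixed level $m_0$ holds more than $\gamma n$ points, then
\[\log f_n\le nm_0\log4+n\sum_m\min(\log4,\gamma n/m^2)
\le nm_0\log4+3\sqrt\gamma\,n^{3/2}.\]
Fix $\gamma$ with $3\sqrt\gamma<a$, and then $m_0$ with $2^{-m_0}<\gamma/2$. With posterior probability tending to one, some square of level $m_0$ holds more than $\gamma n$ points. Given the completed data its expected mass is at least $\gamma-o(1)$, while the true mass of its closure is below $\gamma/2$. The posterior is not weakly consistent.

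\section{Censoring schemes}

\noindent
Let $T=(T_1,\ldots,T_d)$ have distribution $F_0$ on $\cT=(0,\infty]^d$. We write $\bar F(t)=F\{T>t\}$, with inequalities between vectors read coordinatewise. An observation is a rectangle $Y=Y_1\times\cdots\times Y_d$ containing $T$, each side of which is a point or a nondegenerate interval. If $J$ is the set of coordinates seen exactly, then $Y=\{T_J\}\times R$, where $R$ is a product of nondegenerate intervals.

We assume coarsening at random (Heitjan and Rubin, 1991; Gill, van der Laan and Robins, 1997) in the following form. There are Borel kernels $\nu_J$ such that, for every $t\in\cT$ and every measurable $\phi\ge0$,
\begin{equation}\label{car}
\E\{\phi(Y)\midd T=t\}
=\sum_J\int\phi(\{t_J\}\times R)\,I\{t_{J^c}\in R\}\,\nu_J(\d R\midd t_J).
\end{equation}
When $J$ contains all coordinates there is no $R$, and $\nu_J$ is a number $g(t)$, the probability of a complete observation. The kernels are unknown. We shall use two conditions.

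\hop
(A) There is a countable set $D\subset[0,\infty]$ such that, for all $J$, $t_J$ and $x\notin D$, the rectangles $R$ having $x$ as an endpoint of a side form a $\nu_J(\cdot\midd t_J)$-null set.

\hop
(B) Either all sides of $R$ have the form $(l,r]$, or each atom of each marginal of $F_0$ is observed exactly with positive probability.

\smallskip
In \emph{independent right censoring}, $C\sim G$ on $[0,\infty]^d$ is independent of $T$, and $Y_j$ is $\{T_j\}$ if $T_j\le C_j$ and $(C_j,\infty]$ otherwise. Both conditions hold, with $D$ consisting of $\infty$ and the marginal atoms of $G$. They also hold for interval censoring at finitely many independent inspection times, and for any pattern of data missing at random, where a missing side is $(0,\infty]$. Condition (A) allows the censoring of one partner to depend in any measurable way on the observed lifetime of the other, as long as its atoms remain in $D$.

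\subsection{The likelihood}
If $F$ has finite support, \eqref{car} shows that $Y$ has density $y\mapsto F(y)$ with respect to the measure that sums over $J$ and $t_J$ and integrates against $\nu_J(\d R\midd t_J)$. This measure does not involve $F$. The full likelihood of i.i.d.\ observations $Y^1,\ldots,Y^n$ is thus
\[L_n(F)=\prod_{i=1}^nF(Y^i).\]

\section{Prior and Posterior}

\noindent
A \emph{partition} will always mean a division of each axis into finitely many intervals, single points being allowed. Products of these intervals are its \emph{cells}. A \emph{grid} is a product $A=A_1\times\cdots\times A_d$ of finite sets, each containing $\infty$. Cuts at chosen points of the $A_j$ define a partition $\cS$ into intervals $(l,r]$, all of whose cells meet $A$. A \emph{histogram on $A$} with these cuts is a distribution on $A$ that gives equal mass to grid points in the same cell.

Fix a nonatomic probability $\alpha$ on $(0,\infty)$ with full support. The prior $\Pi$ generates $F$ as follows.
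\begin{itemize}
\item[(a)] $A_j=\xi_j\cup\{\infty\}$, where $\xi_1,\ldots,\xi_d$ are independent Poisson processes with intensity measure $\alpha$.
\item[(b)] An integer $K\ge0$ is drawn with probabilities $\pi(k)\propto\exp(-k^{d+1})$. On each axis, $K$ cuts are drawn from $A_j$, uniformly and with replacement.
\item[(c)] The cell probabilities are uniform on the simplex, and $F$ is the resulting histogram.
\end{itemize}
Write $\Pi(\cdot\midd A)$ for the law given the grid, and $M(A)=\int L_n(F)\,\Pi(\d F\midd A)$. Let $X_j$ be the set of finite values observed exactly in coordinate $j$. The posterior is
\begin{equation}\label{post}
\Pi_n(\d F)=\frac{L_n(F)\,\E_\xi\Pi(\d F\midd A)}{\E_\xi M(A)},
\qquad A_j=X_j\cup\xi_j\cup\{\infty\},
\end{equation}
where $\E_\xi$ refers to the Poisson processes in (a). The denominator is positive because $\alpha$ has full support.

To verify \eqref{post}, split the joint law of $F$ and the data according to the value of $X=(X_1,\ldots,X_d)$. The Mecke formula (Last and Penrose, 2018, Ch.~4) says that for $f\ge0$,
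\[\E_\xi\sum_{X\subset\xi}f(X,\xi)=\int\E_\xi f(X,X\cup\xi)\,\lambda(\d X),\]
where $\lambda$ is the product of $d$ copies of $\sum_k\alpha^{\otimes k}/k!$. Hence the joint law is the numerator of \eqref{post} times a measure on the data alone.

Data from $F_0$ may fall in a null set of the prior predictive law, so the version matters. Ours is the canonical one. Given only the exact values, the corresponding law of $F$ and the complete sample is weakly continuous in those values while their order and ties stay fixed. As $\alpha$ has full support, no other version has this property. Formula \eqref{post} then results from conditioning on an event of positive probability, namely that the remaining coordinates lie in their intervals.

The next lemma says that a moderate number of extra cuts cannot improve the fit of a posterior draw by much. Put
\[k_n=\lceil(4dn\log n)^{1/(d+1)}\rceil,\qquad
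\ell_n=\lfloor k_n^{1/2}\rfloor,\qquad
\delta_n=c_0k_n^{-1/2}\log n.\]
Here $c_0$ is a sufficiently large constant, and we take $n\ge n_0$ throughout. Both $c_0$ and $n_0$ depend only on $d$.

\begin{lem}\label{fit}
For any data, the following holds with posterior probability at least $1-3n^{-2}$. We have $K\le k_n$, and
\[L_n(F')\le e^{n\delta_n}L_n(F)\]
for every histogram $F'$ with at most $K+\ell_n$ cuts per axis, on any grid $A'\supset A$ that has at most $\ell_n$ extra points per axis and satisfies $M(A')\le n^3M(A)$.
\end{lem}

\hop
Proof: Always $M(A)\le1$, and $M(A)=0$ unless each $A_j$ meets all of $Y^1_j,\ldots,Y^n_j$. If they do, the term $K=0$ gives
\begin{equation}\label{crude}
M(A)\ge\pi(0)\prod_j|A_j|^{-n}.
\end{equation}
Let $q_j(k)$ be the Poisson probability that $|\xi_j|=k$ and $A_j$ meets all these sides. If $k\ge n$ points achieve this, then some $n$ of them do. A union bound gives $q_j(k)\le q_j(n)/(k-n)!$. Comparing with the grids having all $|\xi_j|\le n$, and using \eqref{crude}, we get
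\[\Pi_n\{\max_j|\xi_j|>n^2+n\}\le\frac{de^d(2n+1)^{dn}}{\pi(0)\,(n^2)!}\le n^{-2}.\]
Outside this event both $A$ and $A'$ have at most $n^3$ points per axis.

Condition on such an $A$. By \eqref{crude}, the posterior probability of $K>k_n$ is at most $n^{3dn}\exp(-k_n^{d+1})\le n^{-2}$. By Bayes' formula, the event that $K\le k_n$ and $\pi(K)L_n(F)<n^{-3}M(A)$ has posterior probability at most $(k_n+1)n^{-3}\le n^{-2}$. We exclude both events.

Let $k=K+\ell_n$, and pad the cuts of $F'$ with copies of $\infty$ to get $k$ on each axis. Under $\Pi(\cdot\midd A')$ these lists have probability at least $\pi(k)n^{-3dk}$. If there are $N$ cells, the event that every cell gets at least $1-1/n$ times its $F'$-mass has probability $n^{-(N-1)}$. On it the likelihood is at least $L_n(F')/4$. Hence
\[\tfrac14\pi(k)\,n^{-3dk-(k+1)^d}L_n(F')\le M(A')\le n^6\pi(K)L_n(F).\]
Now $\log\{\pi(K)/\pi(k)\}\le(d+1)(2k_n)^d\ell_n$ and $\log n\le\ell_n$. So $\log\{L_n(F')/L_n(F)\}$ is at most a constant times $k_n^d\ell_n$, and hence at most $n\delta_n$. \qed

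\section{Consistency}

\noindent
We begin with the setting of Pruitt's example.

\begin{thm}\label{unif}
There is a constant $c$, depending only on $d$, with the following property. Under independent right censoring, for all $F_0$, all $G$ and all $n\ge n_0$, with probability at least $1-n^{-2}$,
\[\Pi_n\Bigl\{\sup_{t\in[0,\infty)^d}\bar G(t)\,|\bar F(t)-\bar F_0(t)|
>c\,n^{-1/(4d+4)}\log n\Bigr\}\le3n^{-2}.\]
\end{thm}

By the Borel--Cantelli lemma, the posterior is almost surely consistent in the supremum norm on every set $\{t\colon\bar G(t)\ge\gamma\}$ with $\gamma>0$. So is the Bayes estimator $\int F\,\d\Pi_n$, which is a proper distribution. In Pruitt's example $\bar G\ge1/3$ on $[0,3]^2$, which contains the support of $F_0$.

For general schemes $F_0$ may be only partly identified. We show that the posterior respects the bounds which the data imply. A \emph{step function} is a finite linear combination of indicators of rectangles with sides $(l,r]$. Under a histogram $F$, the conditional law $F(\cdot\midd t_J)$ of $T_{J^c}$ is the same for all grid points $t_J$ in a cell of $\cS$. We use this law for every $t_J$ in that cell.

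\begin{thm}\label{gen}
Let $F_0$ be any distribution on $\cT$, and assume \eqref{car}, {\rm(A)} and {\rm(B)}. Let $\varepsilon>0$.

\hop
{\rm(a)} Let $\kappa$ be a uniform limit of step functions, and let $\phi\ge0$ be measurable with $\E\{\phi(Y)\midd T=t\}\le\kappa(t)$ for all $t$. Then, almost surely,
\[\Pi_n\Bigl\{\int\kappa\,\d F<\E\phi(Y)-\varepsilon\Bigr\}\to0.\]

\hop
{\rm(b)} Suppose $g>0$ almost everywhere under $F_0$, in which case {\rm(B)} is automatic. Then, almost surely,
\[\Pi_n\{\sup_R|F(R)-F_0(R)|>\varepsilon\}\to0,\]
the supremum being over all rectangles in $\cT$. Moreover, for each $J$ and each rectangle $R$ in the remaining coordinates, almost surely,
\[\Pi_n\Bigl\{\int|F(R\midd t_J)-F_0(R\midd t_J)|\,F_0(\d t)>\varepsilon\Bigr\}\to0.\]
\end{thm}

To illustrate (a), suppose we only learn whether $T_j\le U_j$ for each $j$, where $U$ is an independent vector of inspection times. Let $t$ be an interior point of the support of $U$ at which $\bar F_0$ is continuous. For a small box $V$ just above $t$, take $\phi=I\{U\in V,T>U\}/P\{U\in V\}$ and $\kappa=I\{\cdot>t\}$. This bounds $\bar F(t)$ from below. A box just below $t$, with the complements of $\{T>U\}$ and $\{\cdot>t\}$, bounds it from above. So the posterior of $\bar F(t)$ is consistent.

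\subsection{Comparison with the true distribution}
Let $\cP_0$ be a partition and $\cQ$ a refinement of it. We attach two rectangles $\ul Y$ and $\ol Y$ to an observation $Y$. If $Y_j$ is a point, both $\ul Y_j$ and $\ol Y_j$ are the $\cQ$-interval containing it. Otherwise $\ul Y_j$ is the union of the $\cP_0$-intervals contained in $Y_j$, and $\ol Y_j$ is the union of those that meet $Y_j$. For a distribution $F$ put
\[\rho=\rho(Y)=F(\ol Y)/F_0(\ul Y),\]
with $\rho=\infty$ if the denominator vanishes. Below, $P$ and $\E$ refer to a new observation generated from $F_0$, with $F$ and $\cQ$ held fixed. For an event $\Gamma$, the product $\rho I_\Gamma$ is zero off $\Gamma$.

\begin{lem}\label{comp}
Fix a partition $\cP_0$ with at most $\ell_n$ intervals per axis. With probability at least $1-n^{-2}$ the data have the following property.

Take any posterior draw satisfying the conclusion of Lemma \ref{fit}, and any refinement $\cP$ of $\cP_0$ with at most $\ell_n$ intervals per axis. Let $\cQ$ be the common refinement of $\cP$ and $\cS$. Suppose that one of the following holds:
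\begin{itemize}
\item[(i)] all nondegenerate sides in the data have the form $(l,\infty]$;
\item[(ii)] by adding one point to each of some $\cP$-intervals that miss the grid, one gets a grid $A'$ with $M(A')\le n^3M(A)$ that meets, on each axis, every $\cP$-interval of positive $F_0$-marginal probability.
\end{itemize}
If $0<\eta\le1/e$ and an event $\Gamma$ satisfies $P(\Gamma^c)\le\eta$ and $\E(\rho I_\Gamma)\le1+\eta$, then
\begin{equation}\label{key}
\E(1-\rho I_\Gamma)_+\le6\{(\eta+\delta_n)\log(1/\eta)\}^{1/2}.
\end{equation}
\end{lem}

\hop
Proof: Call $(J,(\ul Y_j,\ol Y_j)_{j\le d})$ the \emph{type} of $Y$. Consider all $\cQ$ with at most $2k_n$ intervals per axis. Each gives at most $(2k_n+4\ell_n^2)^d\le(6k_n)^d$ types. As $\cQ$ varies, unions of types pick out at most
\[s_n=(n+1)^{2dk_n}2^{(6k_n)^d}\]
subsets of any $n$ observations. Let $P_n$ be the empirical distribution. By the Vapnik--Chervonenkis inequality, the supremum of $|P_n-P|$ over these unions exceeds $x$ with probability at most $8s_ne^{-nx^2/32}$ (Devroye, Gy\"orfi and Lugosi, 1996, Theorem 12.5). For $x=\delta_n/2$ this is at most $n^{-2}$. Outside this event,
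\begin{equation}\label{vc}
|P_nf-\E f|\le\delta_n\sup|f|
\end{equation}
for all such $\cQ$ and all functions $f$ of the type.

Now fix the draw and $\cP$. In case (i) put $A'=A$. For a $\cQ$-interval $B$ on axis $j$ that meets $A'_j$, let $U_B$ be the uniform distribution on $B\cap A'_j$. If $B$ misses $A'_j$ but has positive $F_0$-marginal probability, put $U_B=U_{B^*}$, where $B^*$ is a $\cQ$-interval meeting $A'_j$, chosen as follows. In case (i) it lies to the right of $B$, which is possible since $\infty\in A_j$. In case (ii) it lies in the same $\cP$-interval as $B$. In both cases $B\subset\ul Y_j$ implies $U_B(Y_j)=1$, for every nondegenerate side $Y_j$ in the data. Define
\[F^\circ=\sum_WF_0(W)\,U_{W_1}\otimes\cdots\otimes U_{W_d},
\qquad F'=(1-\eta)F^\circ+\eta F,\]
summing over the cells $W$ of $\cQ$ with $F_0(W)>0$.

The traces of $\cQ$ on $A'$ are produced by at most $K+\ell_n$ cuts per axis, and $F^\circ$ is a histogram with these cuts. So is $F$, since a cell containing a point of $A'\setminus A$ misses $A$ and has $F$-mass zero. Thus Lemma \ref{fit} applies to $F'$.

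For an observation $Y$ in the sample let $u=\prod_{j\in J}|\ul Y_j\cap A_j|^{-1}$. The exact values belong to the grid, so no point was added to these intervals. Therefore
\[F(Y)\le u\,F(\ol Y),\qquad F^\circ(Y)\ge u\,F_0(\ul Y).\]
The factor $u$ cancels in the ratio. Writing $\rho_\eta$ for $\rho$ truncated to $[\eta,1/\eta]$, we get
\[\frac{F(Y)}{F'(Y)}\le\min\Bigl\{\frac1\eta,\frac\rho{1-\eta}\Bigr\}\le\frac{\rho_\eta}{1-\eta}.\]
Lemma \ref{fit} gives $P_n\log\rho_\eta\ge-\delta_n-2\eta$, and then \eqref{vc} gives
\[\E\log\rho_\eta\ge-\delta_n-2\eta-\delta_n\log(1/\eta).\]
Since $\rho_\eta\le\rho+\eta$, the assumptions on $\Gamma$ yield
\begin{align*}
\E\{I_\Gamma(\rho_\eta-1-\log\rho_\eta)\}
&\le3\eta-\E\log\rho_\eta+\eta\log(1/\eta)\\
&\le6(\eta+\delta_n)\log(1/\eta).
\end{align*}
Finally, $x-1-\log x\ge(1-x)_+^2/2$ for $x>0$, and
\[\E(1-\rho I_\Gamma)_+\le2\eta+\E\{I_\Gamma(1-\rho_\eta)_+\}.\]
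The Cauchy--Schwarz inequality gives \eqref{key}. \qed

\smallskip
We shall combine \eqref{key} with the elementary bound, for any bounded random variable $h\ge0$,
\begin{equation}\label{use}
\E h\le\E(h\rho I_\Gamma)+\|h\|_\infty\,\E(1-\rho I_\Gamma)_+.
\end{equation}

\subsection{Proof of Theorem \ref{unif}}
Let $q=\lfloor(\ell_n-1)/2\rfloor$ and $\eta=d/q$. On axis $j$ let $\cP_0$ consist of the point $\infty$, the positive ones among the $i/q$-quantiles of $C_j$ for $0<i<q$, and the open gaps left over. There are at most $2q$ intervals, and $C_j$ falls in any one gap with probability at most $1/q$. Let $\Gamma$ be the event that there is no $j$ for which $T_j$ and $C_j$ share a gap. By independence, $P(\Gamma^c)\le\eta$.

Given $t$, obtain $\cP$ by also separating $(0,t_j]$ from $(t_j,\infty]$ on each axis. Let $h(T,C)$ be any of the functions $1$, $I\{T>t,C>t\}$ and $1-I\{T>t,C>t\}$. We claim that for every $F$ and every refinement $\cQ$ of $\cP$,
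\begin{equation}\label{ind}
\E(h\rho I_\Gamma)\le\iint h\,\d F\,\d G+\eta.
\end{equation}

Condition on $C$, and let $B_j$ be the gap containing $C_j$, or the empty set if there is none. The complement of $B_j$ is divided into the set $(C_j,\infty]\setminus B_j$ and the $\cQ$-intervals in $(0,C_j]\setminus B_j$. Let $V$ range over the nonempty products of these sets. Let $V^+$ be obtained from $V$ by adjoining $B_j$ to each side of the first kind. The sets $V^+$ are disjoint, and $h(\cdot,C)$ has a constant value $h_V$ on each $V$.

The event $\Gamma$ occurs exactly when $T$ lies in some $V$, and then $\ul Y=V$ and $\ol Y=V^+$. Hence
\[\E(h\rho I_\Gamma\midd C)\le\sum_Vh_VF(V^+)
\le\int h(s,C)\,F(\d s)+\sum_jF\{s\colon s_j\in B_j\}.\]
For each $s$ we have $P\{s_j\in B_j\}\le1/q$. Integrating over $C$ proves \eqref{ind}.

The choice $h=1$ shows that case (i) of Lemma \ref{comp} applies. The other two choices, with \eqref{use}, give
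\[\bar G(t)\,|\bar F(t)-\bar F_0(t)|\le\eta+6\{(\eta+\delta_n)\log(1/\eta)\}^{1/2}.\]
The right side is at most a constant times $k_n^{-1/4}\log n$, and $k_n\ge n^{1/(d+1)}$. The exceptional events in Lemmas \ref{fit} and \ref{comp} do not depend on $t$. \qed

\subsection{Proof of Theorem \ref{gen}}
By uniform approximation and monotone convergence we may take $\kappa$ to be a step function and $\phi$ to be bounded. For (b) take $\phi=\kappa=1$. Enlarge $D$ so that $D\cap(0,\infty)=\{x_1,x_2,\ldots\}$ is dense. Let $D$ also contain the marginal atoms of $F_0$, the endpoints occurring in $\kappa$, and those of the fixed rectangle $R$ in the last assertion.

If the second alternative of (B) holds, let $\cP^{(m)}$ divide each axis into the points $x_1,\ldots,x_m,\infty$ and the open gaps left over. Otherwise let it divide each axis into the intervals $(l,r]$ between consecutive points among $0,x_1,\ldots,x_m,\infty$.

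Fix $\eta\in(0,1/e]$. Lemma \ref{app} in the appendix provides $m_0\le m_1$ and an event $\Gamma$ such that, with $\cP_0=\cP^{(m_0)}$,
\begin{equation}\label{gam}
P(\Gamma^c)\le\eta,\qquad\E(\rho I_\Gamma)\le1+\eta,\qquad
\E\{\phi(Y)\rho I_\Gamma\}\le\int\kappa\,\d F+\eta
\end{equation}
for every $F$ and every refinement $\cQ$ of $\cP^{(m_1)}$. Take $\cP=\cP^{(m)}$ for a fixed $m\ge m_1$.

We check condition (ii) of Lemma \ref{comp}. By (B), the one-point intervals of positive marginal probability are almost surely all in the grid for large $n$. Let $A^+$ be obtained from $A$ by adding an independent point with law $\alpha(\cdot\midd B)$ to each nondegenerate $\cP$-interval $B$ that misses the grid on its axis. For the Poisson process, one point in $B$ is $\alpha(B)$ times as likely as none, and disjoint intervals are independent. Summing over the possible families of missed intervals gives
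\[\E_\xi M(A^+)\le c_1\E_\xi M(A),\qquad c_1=\prod_B\{1+1/\alpha(B)\}.\]
Here the left side also averages over the added points, and the product runs over the nondegenerate intervals of all axes. The posterior probability that every choice of added points has $M(A^+)>n^3M(A)$ is therefore at most
\[\frac{\E_\xi[M(A)I\{M(A)<n^{-3}M(A^+)\}]}{\E_\xi M(A)}\le c_1n^{-3}.\]

Lemmas \ref{fit} and \ref{comp} and the Borel--Cantelli lemma now show that, almost surely, with posterior probability tending to one,
\[\E(1-\rho I_\Gamma)_+\le\eta',\qquad\text{where }\eta'=6\{2\eta\log(1/\eta)\}^{1/2}.\]
By \eqref{use} and \eqref{gam}, $\E\phi(Y)\le\int\kappa\,\d F+\eta+\|\phi\|_\infty\eta'$. As $\eta$ is arbitrary, this proves (a).

For (b), note that a complete observation in the $\cQ$-cell $W$ has $\rho=F(W)/F_0(W)$. Keeping only complete observations, we get
\[\sum_W\{1-F(W)/F_0(W)\}_+\int_Wg\,\d F_0\le\eta',\]
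the sum being over cells with $F_0(W)>0$. Consequently, for every $\gamma>0$,
\[\zeta:=\sum_{W\in\cQ}|F(W)-F_0(W)|\le2F_0\{g<\gamma\}+2\eta'/\gamma.\]
We make this small by choosing first $\gamma$ and then $\eta$. The bound does not depend on $m$. Any rectangle lies between two unions of $\cP$-cells whose $F_0$-masses differ by at most $2d$ times the largest marginal probability of a gap. This tends to zero as $m\to\infty$, and the first assertion follows.

For the second, let $b$ be a cell of $\cQ$ in the coordinates $J$, and write $F(b)$ for its marginal probability. Then $F(R\midd t_J)$ has a constant value $f_b$ on $b$, and $F(b\times R)=f_bF(b)$. Hence
\[F_0(b)\,|f_b-F_0(R\midd b)|\le|F_0(b)-F(b)|+|F(b\times R)-F_0(b\times R)|.\]
When $m$ is so large that $R$ is a union of cells, the sum over $b$ is at most $2\zeta$. Conditional expectation is a contraction in $L_1(F_0)$. So the $L_1$ distance from $F_0(R\midd t_J)$ to its averages over $\cQ$-cells is at most twice the distance to its averages over $\cP^{(m)}$-cells. The latter tends to zero by martingale convergence. \qed

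\section{An example}

\noindent
One may ask whether a better prior would make condition (A) unnecessary. For an arbitrary prior we compute the posterior in the two steps described in Section 4. First take any version $\Psi_n$ of the law of $F$ and the complete sample, given the exactly observed coordinates. Then condition on the remaining coordinates lying in their intervals. If this event has $\Psi_n$-probability zero, the posterior is undefined, and we count this as a failure.

\begin{thm}
Let $d=2$. For every prior and every choice of versions, there are a distribution $F_0$ and a scheme \eqref{car} with $g\ge1/3$ for which the posterior is not weakly consistent.
\end{thm}

\hop
Proof: Let $w=1+\Phi\circ\beta$, where $\beta$ is a Brownian motion on $(0,1)$ and $\Phi$ is the normal distribution function. Given $w$, consider two models. In both, $T_1$ is uniform on $(0,1)$ and always observed, and an independent coin decides whether $T_2$ equals $w(T_1)$ or 3.

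In the first model $P\{T_2=3\}=1/2$. When $T_2\ge w(T_1)$, it is reported as $[w(T_1),\infty]$ with probability $1/2$. In the second model $P\{T_2=3\}=3/4$. When $T_2>w(T_1)$, it is reported as $(w(T_1),\infty]$ with probability $2/3$. In all other cases $T$ is observed exactly. Both schemes satisfy \eqref{car} with $g\ge1/3$.

In either model, independently of $T_1$, an observation is exact on the curve, exact at height 3, or censored, with probabilities $1/4$, $1/4$ and $1/2$. We may therefore couple the samples so that they differ only in whether the intervals include their left endpoints. In particular they have the same $\Psi_n$.

Now average over $w$ as well. For a censored observation $i$, the conditional law of $w(T_1^i)$ given all the exact coordinates is nonatomic. The law of $T_2^i$ under $\Psi_n$ is determined by those coordinates and has at most countably many atoms. Almost surely it gives no mass to $w(T_1^i)$. The two posteriors are thus almost surely equal, or both undefined.

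If both models gave consistency for every $w$, then by dominated convergence this common posterior would concentrate $F\{T_2>5/2\}$ both at $1/2$ and at $3/4$. This is impossible. \qed

\smallskip
So (A) cannot be deleted from Theorem \ref{gen}(b), whatever the prior. The example uses both open and closed endpoints. It does not settle whether some prior can dispense with (A) when only sides of the form $(l,\infty]$ occur.

\section{Appendix}

\noindent
The kernels $\nu_J$ are merely measurable, and a posterior draw may be singular with respect to $F_0$. We therefore need to approximate the scheme on cells in a way that preserves its total mass at every point of $\cT$, and not only almost everywhere.

\begin{lem}\label{app}
Let $\phi$, $\kappa$ and $\cP^{(m)}$ be as in Section 5.3, and let $\eta>0$. There are $m_0\le m_1$ and an event $\Gamma$, determined by $(T,Y)$, such that \eqref{gam} holds with $\cP_0=\cP^{(m_0)}$ for every distribution $F$ and every refinement $\cQ$ of $\cP^{(m_1)}$.
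\end{lem}

\hop
Proof: Let $\gamma>0$ be small. We treat together the pairs $(\psi,\chi)=(1,1)$ and $(\psi,\chi)=(\phi,\kappa)$, each of which satisfies $\E\{\psi(Y)\midd T=t\}\le\chi(t)$.

By \eqref{car}, the rectangles $R$ containing any given point have $\nu_J(\cdot\midd t_J)$-measure at most one. Every $R$ contains a rational point. For each $J$, retain only the $R$ that contain one of finitely many rational points, chosen so that the observed $R$ is retained with probability at least $1-\gamma$. The restrictions $\nu'_J$ of the kernels to retained rectangles are finite measures.

Say that $R_j$ \emph{splits} an interval $B$ if $B$ meets both $R_j$ and its complement. Put
\[e_m(t_J)=\sum_{j\notin J}\max_B\nu'_J(\{R_j\text{ splits }B\}\midd t_J),\]
the maximum being over the intervals of $\cP^{(m)}$. If $R_j$ splits $B$, an endpoint of $R_j$ lies strictly between the endpoints of $B$. By (A), the endpoints have no atoms outside $D$, and $D$ is dense. Hence $e_m(t_J)\to0$ for every $t_J$. Choose $m_0$ so that $\kappa$ is constant on the cells of $\cP_0=\cP^{(m_0)}$ and $P\{e_{m_0}(T_J)>\gamma\}\le\gamma$ for all $J$.

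Let $\sigma$ index the finitely many pairs $(\ul R_\sigma,\ol R_\sigma)$ of inner and outer $\cP_0$-approximations of $R$. Define
\[v_{J\sigma}(t_J)=\int_{\{R\text{ has index }\sigma\}}\psi(\{t_J\}\times R)\,\nu'_J(\d R\midd t_J).\]
Apply Lusin's theorem in each $\cP_0$-cell of the coordinates $J$. This gives a set $H_J\subset\{e_{m_0}\le\gamma\}$ with $P\{T_J\notin H_J\}\le2\gamma$, whose intersection with each cell is compact, and on which the $v_{J\sigma}$ are continuous for both choices of $\psi$. If $t_{J^c}\in\ol R\setminus R$, some $R_j$ splits the interval containing $t_j$. So \eqref{car} implies, for all $t\in\cT$,
\begin{equation}\label{point}
\sum_{J\colon t_J\in H_J}\sum_\sigma v_{J\sigma}(t_J)\,I\{t_{J^c}\in\ol R_\sigma\}
\le\chi(t)+2^d\gamma\|\psi\|_\infty.
\end{equation}

For $m\ge m_0$ let $v^m_{J\sigma}(t_J)$ be the supremum of $v_{J\sigma}$ over the part of $H_J$ in the $\cP^{(m)}$-cell of $t_J$, and zero if this part is empty. We claim that for all large $m$ and all $t\in\cT$,
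\begin{equation}\label{cell}
\sum_J\sum_\sigma v^m_{J\sigma}(t_J)\,I\{t_{J^c}\in\ol R_\sigma\}
\le\chi(t)+2^d\gamma\|\psi\|_\infty+\gamma.
\end{equation}
Suppose it fails at points $t^m$ for infinitely many $m$. Pass to a subsequence along which $t^m$ stays in one $\cP_0$-cell $W$ and converges to some $t^*\in[0,\infty]^d$. We may also assume that the family $\mathcal J$ of those $J$ for which $H_J$ meets the $\cP^{(m)}$-cell of $t^m_J$ is constant.

The mesh of $\cP^{(m)}$ in the compact space $[0,\infty]$ tends to zero. By compactness and continuity, for $J\in\mathcal J$ we have $t^*_J\in H_J\cap W_J$ and $v^m_{J\sigma}(t^m_J)\to v_{J\sigma}(t^*_J)$. Replace the coordinates of $t^*$ that belong to no member of $\mathcal J$ by those of a point of $W$. Then $t^*\in W$. The indicators and $\chi$ are constant on $W$, so passing to the limit contradicts \eqref{point} at $t^*$. This proves the claim. Fix $m=m_1$ for which \eqref{cell} holds for both pairs.

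Let $\Gamma$ be the event that the observation $Y=\{T_J\}\times R$ has $R$ retained, $T_J\in H_J$ and $T_{J^c}\in\ul R$. If only the last requirement fails, some $R_j$ splits the interval containing $T_j$. Hence
\[P(\Gamma^c)\le\gamma+2^{d+1}\gamma+2^d\gamma.\]
On $\Gamma$ we have $T\in\ul Y$. Since $\ul Y$ takes finitely many values, $F_0(\ul Y)>0$ almost surely on $\Gamma$. Let $b$ run over the $\cQ$-cells in the coordinates $J$, omitting terms with zero denominator. By \eqref{car},
\begin{align*}
\E\{\psi(Y)\rho I_\Gamma\}
&=\sum_{J,\sigma,b}\frac{F(b\times\ol R_\sigma)}{F_0(b\times\ul R_\sigma)}
\int_{b\times\ul R_\sigma}I\{t_J\in H_J\}\,v_{J\sigma}(t_J)\,F_0(\d t)\\
&\le\int\sum_{J,\sigma}v^{m_1}_{J\sigma}(t_J)\,I\{t_{J^c}\in\ol R_\sigma\}\,F(\d t),
\end{align*}
because $v^{m_1}_{J\sigma}$ is constant on $b$. Now apply \eqref{cell} and take $\gamma$ small enough. \qed

\bigskip
\centerline{\bf References}
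\def\rf#1{{\noindent\hangafter=1\hangindent=20pt #1\par\smallskip}}
\def\annals{Annals of Statistics}
\medskip

\rf{[1] Ch\'erief-Abdellatif, B.-E.~and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.}

\rf{[2] Coram, M.~and Lalley, S.P. (2006). Consistency of Bayes estimators of a binary regression function. {\sl\annals} {\bf34}, 1233--1269.}

\rf{[3] Dabrowska, D.M. (1988). Kaplan--Meier estimate on the plane. {\sl\annals} {\bf16}, 1475--1489.}

\rf{[4] Devroye, L., Gy\"orfi, L.~and Lugosi, G. (1996). {\sl A Probabilistic Theory of Pattern Recognition.} Springer, New York.}

\rf{[5] Diaconis, P.~and Freedman, D.A. (1993). Nonparametric binary regression: a Bayesian approach. {\sl\annals} {\bf21}, 2108--2137.}

\rf{[6] Ertefaie, A., Li, Y.~and van der Laan, M.J. (2026). Nonparametric estimation of the bivariate survival function under right censoring. arXiv:2612.23427.}

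\rf{[7] Fabius, J. (1964). Asymptotic behavior of Bayes' estimates. {\sl Annals of Mathematical Statistics} {\bf35}, 846--856.}

\rf{[8] Freedman, D.A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. {\sl Annals of Mathematical Statistics} {\bf34}, 1386--1403.}

\rf{[9] Ghosh, J.K., Hjort, N.L., Messan, C.~and Ramamoorthi, R.V. (2006). Bayesian bivariate survival estimation. {\sl Journal of Statistical Planning and Inference} {\bf136}, 2297--2308. arXiv:2604.11819.}

\rf{[10] Ghosh, J.K.~and Ramamoorthi, R.V. (1995). Consistency of Bayesian inference for survival analysis with or without censoring. {\sl IMS Lecture Notes--Monograph Series} {\bf27}, 95--103.}

\rf{[11] Gill, R.D., van der Laan, M.J.~and Robins, J.M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In {\sl Proceedings of the First Seattle Symposium in Biostatistics}, 255--294. Springer, New York.}

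\rf{[12] Heitjan, D.F.~and Rubin, D.B. (1991). Ignorability and coarse data. {\sl\annals} {\bf19}, 2244--2253.}

\rf{[13] Hjort, N.L. (1990). Nonparametric Bayes estimators based on Beta processes in models for life history data. {\sl\annals} {\bf18}, 1259--1294.}

\rf{[14] Kim, Y.~and Lee, J. (2001). On posterior consistency of survival models. {\sl\annals} {\bf29}, 666--686.}

\rf{[15] Last, G.~and Penrose, M. (2018). {\sl Lectures on the Poisson Process.} Cambridge University Press.}

\rf{[16] Lugosi, G.~and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. {\sl\annals} {\bf24}, 687--706.}

\rf{[17] Pruitt, R.C. (1988). An inconsistent Bayes estimate in bivariate survival curve analysis. Preprint 529, University of Minnesota.}

\rf{[18] Pruitt, R.C. (1991). On negative mass assigned by the bivariate Kaplan--Meier estimator. {\sl\annals} {\bf19}, 443--453.}

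\rf{[19] Schwartz, L. (1965). On Bayes procedures. {\sl Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf4}, 10--26.}

\rf{[20] van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. {\sl\annals} {\bf21}, 14--44.}

\rf{[21] van der Laan, M.J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. {\sl\annals} {\bf24}, 596--627.}

\rf{[22] Zou, Y., Hu, H., Kremling, G.~and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.}

\end{document}
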